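\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\ICL}{\mathrm{ICL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\HH}{\mathcal{H}}

\title{The Number of Spurious Components Selected by the BIC in Correlated High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, a mixture of factor analyzers with few factors leaves some within-cluster correlation unexplained. We determine the effect of this on the selected number of components. The data are $n$ observations from a fixed number of $p$-dimensional Gaussian clusters with bounded covariance spectra, with $p/\log n\to\infty$. Models with a fixed number of factors, and noise variances in a fixed interval, are fitted by global maximum likelihood. If the correlation is widespread and $N=n/(p\log n)\to\infty$, the BIC selects between $cN$ and $CN\log N$ components under each of the eight parsimonious covariance structures. For common isotropic noise, separated clusters, and spectra that are flat at the top, we obtain the exact constant. A single cluster is then split into $(2+o(1))(\lambda-1)N$ components, where $\lambda>1$ is the ratio of its largest eigenvalue to its mean eigenvalue. When every cluster splits, the integrated completed likelihood selects asymptotically the same number as the BIC. A simple additional penalty restores consistency under all eight structures when the separation diverges and $p\log n=O(n)$.
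\end{abstract}

\section{Introduction}

In model-based clustering, the components of a fitted mixture are read as clusters. For observations $x_1,\ldots,x_n\in\mathbb{R}^p$, a $G$-component Gaussian mixture has likelihood $\mathcal{L}(\vartheta)=\prod_{i}\sum_{g=1}^G\pi_g\phi(x_i\mid\mu_g,\Sigma_g)$. When $p$ is large, the covariance matrices must be restricted. The parsimonious Gaussian mixture models (PGMMs) of \citet{mm08} take $\Sigma_g=\Lambda_g\Lambda_g'+\Psi_g$, with $\Lambda_g$ of size $p\times q$ and $\Psi_g$ diagonal. The loadings may be common to all components or not, the same holds for the noise $\Psi_g$, and the noise may be isotropic or not. This gives eight structures. The value of $G$ is usually chosen by the Bayesian information criterion (BIC). When the component model is in doubt, the integrated completed likelihood \citep[ICL;][]{bcg00} is often preferred, because it penalizes overlapping components.

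\citet{bm14} sought a criterion that selects $G$ consistently in the PGMM family when $p=O(n^\kappa)$, and proposed an adaptive LASSO-penalized BIC (ALPBIC). Their theorem assumes that $G$ is known or has been consistently estimated by other means. Their simulation raises a further question. One of its clusters has covariance $(0.9^{|j-k|})_{j,k}$, which for large $p$ belongs to no factor model with a fixed number of factors. Such local correlation is to be expected in spectra, images, and genomic data. How many components will a criterion select when it is present?

For correctly specified models, the BIC is consistent in fixed dimension under regularity conditions \citep{ker00,gvh13}, and \citet{gn26} study minimax order estimation for separated location mixtures. The results that we know for misspecified models are qualitative. \citet{ler92} showed that penalized likelihood does not underestimate the order, and \citet{bc04} documented spurious classes caused by misspecified within-class structure. \citet{ccb21} proved that the posterior number of components diverges, without giving a rate. \citet{nn25} treat information criteria over a bounded range of $G$, and \citet{ccd23} treat Bayesian partitions as $p\to\infty$ with $n$ fixed. \citet{bau15} gives a fixed-dimensional theory for an ICL-type criterion, and \citet{lh24} propose a robust selection method. None of these works gives the growth of the selected order in $n$ and $p$.

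We find this growth up to a logarithmic factor for all eight structures. For common loadings and common isotropic noise, under further spectral and separation conditions, we find it exactly. We also show that the ICL gives no first-order protection in this setting when every cluster splits.

The exact result rests on a comparison with the random energy model of \citet{der81}, whose low-temperature fluctuations are known \citep{bkl02}. The new step is to show that no arrangement of means and weights, even one chosen from the data, improves on a random arrangement by more than $o(1)$ per observation. For this we use an asymptotic correlation inequality (Lemma~\ref{l:corr}). Its use of barycentres is in the spirit of \citet{sw99}, and it is related to the exact comparison of equal-variance Gaussian maxima by \citet{mul26}. The link between cluster counts and source coding was used earlier by \citet{sj03}.

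\section{Methodology}\label{s:meth}

There are $G_0$ true clusters, and
\[
x_i=m_{z_i}+e_i,\qquad e_i\sim\mathcal{N}(0,R_{z_i})\ \text{independently}.
\]
The unobserved labels $z_i\in\{1,\ldots,G_0\}$ are non-random, and cluster $h$ has $n_h=w_hn$ members. The number $G_0$ is fixed, while $p$, $w_h$, $m_h$, and $R_h$ may depend on $n$. Write $\Delta=\min_{h\ne k}|m_h-m_k|$, with $\Delta=\infty$ if $G_0=1$. The symbols $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ denote the Euclidean, operator, and Frobenius norms.

Fix $q\ge0$ and one of the eight structures. The structure $\Sigma_g=\Lambda\Lambda'+\sigma^2I$ is called CCC; for $q=0$ it is the spherical mixture. To keep the likelihood bounded, the diagonal entries of each $\Psi_g$ are restricted to a fixed interval $[\psi_-,\psi_+]\subset(0,\infty)$. Means and loadings are unrestricted, and zero weights are allowed. A component density tends to zero pointwise as its mean or loadings leave all compact sets, so the likelihood attains its maximum.

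Let $\ell_G$ be the maximized log-likelihood, which is nondecreasing in $G$. Let $\tau_{ig}$ be the posterior membership probabilities at any maximizer, and let $\Ent_G=-\sum_{i,g}\tau_{ig}\log\tau_{ig}$. The criteria are
\[
\BIC(G)=2\ell_G-\rho_G\log n,\qquad \ICL(G)=\BIC(G)-2\,\Ent_G ,
\]
where $\rho_G$ is the number of free parameters. We use only that $\rho_G\le(q+3)pG$ and $\rho_{G+1}-\rho_G\ge p+1$, with equality in the latter for CCC. Let $\hat G_{\BIC}$ and $\hat G_{\ICL}$ be any maximizers over $1\le G\le n$. Finally, put
\[
N=\frac{n}{p\log n},\qquad \sigma_0^2=\frac1p\sum_hw_h\tr R_h,\qquad \lambda_h=\frac{\|R_h\|}{\sigma_0^2}.
\]

An informal calculation explains these quantities. Take one cluster with $\sigma_0=1$, and place $G$ means at distance $r$ from its centre, in nearly orthogonal directions of variance $\lambda>1$. The component that best fits an observation raises its log-density by about $r\sqrt{2\lambda\log G}-r^2/2-\log G$. The best $r$ gives $(\lambda-1)\log G$. The BIC should therefore behave like $2n(\lambda-1)\log G-Gp\log n$, which peaks at $G=2(\lambda-1)N$. Doubling $G$ changes the gain per observation by only a constant, so a proof must evaluate $\ell_G/n$ to within $o(1)$.

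\section{Asymptotic Properties}

Throughout, $c$ and $C$ are positive constants, independent of $n$ and $G$, that may change from line to line. We use the following conditions.
\begin{enumerate}[(i)]
\item For all $h$, $w_h\ge c$, $\|R_h\|\le C$, and the diagonal entries of $R_h$ lie in $[\psi_-,\psi_+]$. Also, $p/\log n\to\infty$.
\item For some $h$, $\sum_{j\ne k}(R_h)_{jk}^2\ge cp$.
\item There is a fixed nonempty set $\HH$ of clusters with the following properties. For $h\in\HH$, $\liminf\lambda_h>1$, and the $d$ largest eigenvalues of $R_h$ lie within $o(1/\log n)$ of $\|R_h\|$, where $d/\log^3n\to\infty$. For $h\notin\HH$, $\lambda_h\le1+o(1/\log n)$.
\item $\Delta/\log n\to\infty$ and $\max_h|m_h|\le n^C$.
\end{enumerate}
Condition (ii) says that the correlation is widespread. Condition (iii) says that the top of the spectrum is flat; it is verified for autoregressive clusters in Section~\ref{s:ex}.

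\begin{theorem}
Assume (i), and let $n\to\infty$.

\medskip\noindent\textbf{Part a.} For each of the eight structures, with probability tending to one,
\[
\hat G_{\BIC}\le\max\{G_0,\ CN\log(2+N)\}.
\]
If (ii) holds, then also $\hat G_{\BIC}\ge cN$ with probability tending to one. This lower bound holds for every criterion whose value at $G$ lies between $\BIC(G)$ and $2\ell_G$.

\medskip\noindent\textbf{Part b.} For the structure CCC, if $N\to\infty$ and (iii) and (iv) hold, then $\hat G_{\BIC}/G^*\to1$ in probability, where
\[
G^*=\frac{2n}{p\log n}\sum_{h\in\HH}w_h(\lambda_h-1).
\]

\medskip\noindent\textbf{Part c.} Under the conditions of Part b, suppose that $\HH$ contains every cluster. Then $\hat G_{\ICL}/G^*\to1$ in probability. Moreover, for $\hat G$ equal to $\hat G_{\BIC}$ or $\hat G_{\ICL}$,
\[
\frac{\Ent_{\hat G}}{n}=\sum_hw_h\sum_{k=1}^\infty\frac{1}{k(k\lambda_h-1)}+o_P(1).
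\]

\medskip\noindent\textbf{Part d.} Suppose that $p\log n=O(n)$, $\omega_n\to\infty$, and $\omega_n/\log\Delta\to0$ with $\Delta\to\infty$. For each of the eight structures, the maximizer of $\BIC(G)-n\omega_nG$ equals $G_0$ with probability tending to one.
\end{theorem}

By Part a, under (i) and (ii) the BIC selects $n^{1-\kappa+o(1)}$ components when $p=n^{\kappa+o(1)}$ with $0<\kappa<1$, and it does not overestimate when $p\ge n$. The lower bound also covers $\sup_\vartheta\{2\log\mathcal{L}(\vartheta)-\tilde\rho(\vartheta)\log n\}$, where $\tilde\rho\le\rho_G$ counts only the nonzero free parameters. Thus the parameter count used in the ALPBIC does not by itself remove the spurious components. Part c explains why the ICL does not remove them either: the entropy per observation stays bounded while the number of components diverges.

Part d supplies a separate consistent estimator of the kind that \citet{bm14} assume, and it does not need a correct factor model. A penalty that grows with both $n$ and $p$ is familiar from \citet{bn02}. Each part remains true if the criterion is also maximized over finitely many $q$ and over the structures that the part covers. The proofs are given in the appendices.

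\section{Illustrations}\label{s:ex}

\subsection{One Autoregressive Cluster}

Let $R=(r^{|j-k|})_{j,k}$ with $0<r<1$, and let $\psi_-\le1\le\psi_+$. Row sums give $\|R\|\le(1+r)/(1-r)$. The matrix $(1-r^2)R^{-1}$ is the tridiagonal Toeplitz matrix with entries $(-r,1+r^2,-r)$, with $r^2$ subtracted from its first and last diagonal entries. The $j$th largest eigenvalue of $R$ is therefore at least
\[
\frac{1-r^2}{1+r^2-2r\cos\{j\pi/(p+1)\}}=\frac{1+r}{1-r}-O(j^2/p^2).
\]
So (iii) holds with $d=\lfloor p/\log^{3/4}n\rfloor$ whenever $p\ge\log^4n$. If also $p\log n=o(n)$, both criteria split this single Gaussian into
\[
(1+o_P(1))\,\frac{4r}{1-r}\,\frac{n}{p\log n}
\]
CCC components, whatever the fixed value of $q$. For $r=0.9$ the constant is $36$, and the limiting entropy is about $0.09$ per observation. The membership probabilities thus suggest sharply defined clusters, although there is only one.

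\subsection{Three Clusters}

The design of \citet{bm14} has means $-5.5\cdot\mathbf 1$, $2\cdot\mathbf 1$, and $3\cdot\mathbf 1$, so $\Delta=\sqrt p$. Two covariance matrices are diagonal and the third is autoregressive with $r=0.9$. Let $p=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and let all variances lie in $[\psi_-,\psi_+]$. Then Part a applies, and Part d applies with $\omega_n=\log\log n$. With unit variances and proportions $4:3:3$, Part b gives $\hat G_{\BIC}/N\to10.8$ for CCC. The reported experiments have $p=200$ and $n\le500$, so $N<0.41$. They do not reach the range in which the theorem predicts splitting.

\section{Summary}

Under conditions (i) and (ii), the ratio $n/(p\log n)$ governs overestimation by the BIC throughout the PGMM family. When the ratio diverges, so does the selected order, at the same rate up to a logarithm. For CCC, under (iii) and (iv), the selected order asymptotically measures the top of the within-cluster spectrum. The same is true of the ICL when every cluster splits.

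For the other seven structures we have not found the constant, and a factor $\log N$ separates our bounds. We have not analyzed the third term of the ALPBIC or its shrinkage estimator. The results concern global maximizers and fixed $q$, and we make no claim about their numerical accuracy at moderate $n$. It would be useful to know how fast $q$ must grow before the spurious components disappear.

\appendix

\section{Derivation of the Likelihood Gain}\label{a:gain}

In this appendix $\alpha=1/\lambda$ ranges over a compact subset of $(0,1)$, and all estimates are uniform over that set. Call a finite family $(Y_g)$ \emph{$\alpha$-admissible} if it is jointly Gaussian and $\E Y_g\le-\alpha\operatorname{Var}(Y_g)/2$ for every $g$; equivalently, $\E e^{\alpha Y_g}\le1$. The correlations are arbitrary.

We use two published facts. Marginals of log-concave functions are log-concave \citep{pre73}. If a law on $\mathbb R$ has a log-concave density with respect to $\mathcal N(0,1)$, it is the image of $\mathcal N(0,1)$ under a nondecreasing $1$-Lipschitz map \citep{caf00}.

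\begin{lemma}\label{l:corr}
Let $\nu_\alpha(t)=\Gamma(1-\alpha)\,t^\alpha\{4\pi\alpha\log(1/t)\}^{-1/2}$. For all $K,\varepsilon>0$ there is $t_0>0$ with the following property. If $(Y_g)$ is $\alpha$-admissible, $0<t_g\le t_0$, and $\sum_g\nu_\alpha(t_g)\le K$, then
\[
\E\exp\Big(-\sum_gt_ge^{Y_g}\Big)\ge\exp\Big\{-(1+\varepsilon)\sum_g\nu_\alpha(t_g)\Big\}.
\]
\end{lemma}

\begin{proof}
Put $F_{t,s}(x)=1-\exp(-te^{sx-\alpha s^2/2})$ for $s\ge0$. Let $L=\log(1/t)$ and $\xi\sim\mathcal N(0,1)$.

\emph{One Gaussian variable.} For $s>0$, exponential tilting gives
\begin{equation}\label{e:tilt}
\E F_{t,s}(\xi)=t^\alpha\int k(y)\,\phi(L+y\mid\alpha s^2/2,\,s^2)\,dy,\qquad k(y)=e^{-\alpha y}(1-e^{-e^y}).
\end{equation}
Here $k(y)\le e^{-c|y|}$ and $\int k=\Gamma(1-\alpha)/\alpha$. The range $|y|>\sqrt L$ contributes at most $e^{-c\sqrt L}$ to the integral. Let $|y|\le\sqrt L$. If $\alpha s^2/2\ge L-L^{3/4}$, the density in \eqref{e:tilt} is at most $(1+o(1))(\alpha/4\pi L)^{1/2}$. Otherwise it is $O(L^{-3/4})$, because a normal density at distance $x$ from its mean is at most $1/x$. Hence, as $t\to0$,
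\begin{equation}\label{e:one}
\sup_{s\ge0}\E F_{t,s}(\xi)\le(1+o(1))\nu_\alpha(t),
\end{equation}
the case $s=0$ being trivial.

\emph{One log-concave variable.} Let $X$ have a log-concave density with respect to $\mathcal N(0,1)$, with $\E X\le L^{-2}$. Write $X=T(\xi)$ with $T$ nondecreasing and $1$-Lipschitz. Then
\[
T(x)-\E X\le\E(x-\xi)_+=x+\E(\xi-x)_+ .
\]
Put $x_0=L^{1/4}$ and $\eta=2L^{-2}$. For small $t$, we get $T(x)\le x+\eta$ for all $x\ge x_0$. For $x\le x_0$,
\[
F_{t,s}(T(x))\le te^{s(x_0+1)-\alpha s^2/2}\le te^{(x_0+1)^2/(2\alpha)}=o(\nu_\alpha(t)).
\]
A change of measure gives $\E F_{t,s}(\xi+\eta)\le e^{\eta L}\E F_{t,s}(\xi)+\mathrm P(\xi+\eta>L)$. By \eqref{e:one}, uniformly in $s$ and in the law of $X$,
\begin{equation}\label{e:two}
\E F_{t,s}(X)\le(1+o(1))\nu_\alpha(t).
\end{equation}

\emph{Induction.} Raising the means lowers the left side of the assertion. So we may take $Y_g=s_gu_g'\zeta-\alpha s_g^2/2$, with $\zeta$ a standard normal vector and $|u_g|=1$. For a set $J$ of indices, put $Q_J=\exp(-\sum_{g\in J}t_ge^{Y_g})$, which is a log-concave function of $\zeta$. We prove the bound for $\E Q_J$ by induction on $|J|$, the empty set being trivial.

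Gaussian integration by parts gives $\E[\zeta Q_J]=\E\nabla Q_J=-\sum_{g\in J}c_gu_g$ with all $c_g\ge0$. Thus $\sum_gc_g\E[u_g'\zeta\,Q_J]=-|\E[\zeta Q_J]|^2$. It follows that $\E[u_g'\zeta\,Q_J]\le0$ for some $g\in J$; if all $c_g$ vanish, any $g$ will do.

Let $J'=J\setminus\{g\}$ and $F=F_{t_g,s_g}$. Let $X$ have the law of $u_g'\zeta$ under the probability measure with density $Q_{J'}/\E Q_{J'}$. By Pr\'ekopa's theorem, $X$ has a log-concave density with respect to $\mathcal N(0,1)$. Since $Q_{J'}=Q_J+Q_{J'}F(u_g'\zeta)$,
\[
\E Q_{J'}\cdot\E X\le\E[|\xi|F(\xi)]\le\{\E F(\xi)\}^{1/2}\le t_g^{\alpha/2}.
\]
By induction, $\E Q_{J'}\ge e^{-(1+\varepsilon)K}$. So $\E X\le\log^{-2}(1/t_g)$ if $t_0=t_0(K,\varepsilon)$ is small. For small $t_0$, \eqref{e:two} now gives
\[
\E Q_J/\E Q_{J'}=1-\E F(X)\ge\exp\{-(1+\varepsilon)\nu_\alpha(t_g)\}.\qedhere
\]
\end{proof}

With $\gamma$ denoting Euler's constant, define
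\begin{gather*}
T_\beta=\Big\{\sum_g(\pi_ge^{Y_g})^\beta\Big\}^{1/\beta},\qquad b_\lambda(G)=G^{\lambda-1}(4\pi\log G)^{-\lambda/2},\\
U_\lambda(\beta)=\lambda\log\Gamma\Big(1-\frac1{\lambda\beta}\Big)+\gamma\Big(\lambda-\frac1\beta\Big).
\end{gather*}

\begin{lemma}\label{l:rem}
(a) Fix $\beta>\sup\alpha$ and $\varepsilon>0$. For every sufficiently small $\theta>0$, and then all large $G$,
\[
\theta^{-1}\log\E T_\beta^\theta\le\log b_\lambda(G)+U_\lambda(\beta)+\varepsilon
\]
for all $\alpha$-admissible families with at most $G$ members and all $\pi_g\ge0$ with $\sum\pi_g\le1$.

(b) Let $Y_1,\ldots,Y_G$ be independent $\mathcal N(-\alpha s^2/2,s^2)$ with $s^2=2\lambda^2\log G$, and let $\pi_g=1/G$. Then $\E\log T_1\ge\log b_\lambda(G)+U_\lambda(1)-o(1)$.
\end{lemma}

\begin{proof}
Write $b=b_\lambda(G)$, so that $b^\alpha=G^{1-\alpha}(4\pi\log G)^{-1/2}$.

(a) Discard zero weights. The family $(\beta Y_g)$ is $\delta$-admissible with $\delta=\alpha/\beta$. Fix $v_0$ and $\eta\in(0,1)$. For $0<v\le v_0$, put $t_g=v(\pi_g/b)^\beta$, which tends to zero uniformly. If $\pi_g\le G^{\eta-1}$, then $\delta\log(1/t_g)\ge(1-\eta)\log G$ for large $G$, and these weights satisfy $\sum\pi_g^\alpha\le G^{1-\alpha}$. There are at most $G^{1-\eta}$ other weights, so for them $\sum\pi_g^\alpha\le G^{(1-\eta)(1-\alpha)}=o(b^\alpha)$. Since $\eta$ is arbitrary,
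\[
\sum_g\nu_\delta(t_g)\le(1+o(1))\Gamma(1-\delta)v^\delta
\]
uniformly in $v\le v_0$. Lemma~\ref{l:corr} gives $\E e^{-v(T_\beta/b)^\beta}\ge\exp\{-(1+o(1))\Gamma(1-\delta)v^\delta\}$. For $\theta<\alpha$, insert this in the identity
\[
y^{\theta/\beta}=\frac{\theta/\beta}{\Gamma(1-\theta/\beta)}\int_0^\infty(1-e^{-vy})\,v^{-1-\theta/\beta}\,dv .
\]
Bound $1-e^{-vy}$ by $1$ for $v>v_0$, and let $G\to\infty$ and then $v_0\to\infty$. We obtain
\begin{equation}\label{e:mom}
\E(T_\beta/b)^\theta\le\Gamma(1-\delta)^{\theta/\alpha}\,\frac{\Gamma(1-\theta/\alpha)}{\Gamma(1-\theta/\beta)}+o(1).
\end{equation}
The logarithm of the main term is $\theta U_\lambda(\beta)+O(\theta^2)$, which proves (a).

(b) This is the random energy model, and we include the short argument. By passing to subsequences, assume that $\alpha$ converges. With $t=v/(Gb)$, we have $\E e^{-vT_1/b}=\{1-\E F_{t,s}(\xi)\}^G$ and $L=\alpha s^2/2-\log v+O(\log\log G)$. By \eqref{e:tilt} and dominated convergence, $G\,\E F_{t,s}(\xi)\to\Gamma(1-\alpha)v^\alpha$ for fixed $v$. So $T_1/b$ converges in law to a positive stable variable. Its moments are the main term of \eqref{e:mom} with $\beta=1$, so its expected logarithm is $U_\lambda(1)$.

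For $1\le v\le e^{\sqrt{\log G}}$, restricting \eqref{e:tilt} to $|y|\le1$ gives $G\,\E F_{t,s}(\xi)\ge cv^\alpha$. Hence $\mathrm P(T_1/b<1/v)\le e^{1-cv^\alpha}$ in this range. Together with $\E\log^2(T_1/b)=O(\log^2G)$ and the Cauchy--Schwarz inequality, this makes the negative part of $\log(T_1/b)$ uniformly integrable. Fatou's lemma completes the proof.
\end{proof}

\section{Proof of the Asymptotic Properties}

We write ``w.h.p.'' for ``with probability tending to one'', and $f_g=\phi(\cdot\mid\mu_g,\Sigma_g)$. At a maximizer,
\begin{equation}\label{e:em}
\ell_G=\sum_{i,g}\tau_{ig}\log\{\pi_gf_g(x_i)\}+\Ent_G\le\sum_{i,g}\tau_{ig}\log f_g(x_i).
\end{equation}

\subsection{Uniform Bounds}

For a set $A$ of $m\ge1$ observations, let $E_A$ have rows $e_i'$, $i\in A$, and put $L_A=p+m\log(en/m)$. For unit vectors $u$ and $v$, the variable $u'E_Av$ is centred Gaussian with bounded variance. A union bound over $1/4$-nets gives $\mathrm P\{\|E_A\|^2>C(p+m+t)\}\le e^{-t}$. Take $t=2m\log(en/m)$, and note that $\sum_{m=1}^n\binom nm(en/m)^{-2m}\to0$. So w.h.p.\ $\|E_A\|^2\le CL_A$ for all $A$. Averaging over a random set that contains $i$ with probability $\tau_i$ then gives
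\begin{equation}\label{e:soft}
\Big\|\sum_i\tau_ie_ie_i'\Big\|\le C_1\Big(p+\log n\sum_i\tau_i\Big)\quad\text{for all }\tau\in[0,1]^n .
\end{equation}

Define $\Psi_h^*$ as follows. Start from the diagonal of $R_h$. Average over clusters with weights $w_h$ if the noise is common, and over coordinates if it is isotropic. Put $B^*=\sum_i\log\phi(e_i\mid0,\Psi^*_{z_i})$. The mixture $\sum_hw_h\phi(\cdot\mid m_h,\Psi_h^*)$ belongs to the model, so
\begin{equation}\label{e:base}
\ell_{G_0}\ge B^*-n\log G_0 .
\end{equation}
An assignment $i\mapsto g(i)$ divides the data into nonempty \emph{cells} $A=\{i:g(i)=g,\ z_i=h\}$. For such a cell, with sample mean $\bar x_A$, let
\[
J_A=\log_+(\|\Sigma_g\|/\psi_+)+|\bar x_A-\mu_g|^2/\|\Sigma_g\|\ \ge0 .
\]

\begin{lemma}\label{l:crude}
Under (i), w.h.p., for all $G$, all parameter values, and all assignments,
\[
\sum_i\log f_{g(i)}(x_i)\le B^*+C(n\log2G+Gp)-c\sum_i\|\Psi_{g(i)}-\Psi^*_{z_i}\|_F^2-\frac12\sum_A|A|J_A .
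\]
\end{lemma}

\begin{proof}
Fix a cell of size $m$. Let $u$ be the diagonal of $\Psi_g^{-1}-\Psi_h^{*-1}$, and let $y_j=\sum_{i\in A}\{e_{ij}^2-(R_h)_{jj}\}$. The matrix $\Psi_g^{-1}-\Sigma_g^{-1}$ is positive semidefinite, with rank at most $q$ and norm at most $1/\psi_-$. Centring at $\bar x_A$ therefore gives
\[
\sum_{i\in A}(x_i-\mu_g)'\Sigma_g^{-1}(x_i-\mu_g)\ge\sum_{i\in A}e_i'\Psi_g^{-1}e_i-\frac{q+1}{\psi_-}\|E_A\|^2+\frac{m|\bar x_A-\mu_g|^2}{\|\Sigma_g\|}.
\]
Also, $\log\det\Sigma_g\ge\log\det\Psi_g+\log_+(\|\Sigma_g\|/\psi_+)$. Using $\log(1+x)\le x-cx^2$ for bounded $x$, we get, for some $c_1>0$,
\[
2\sum_{i\in A}\log\frac{f_g(x_i)}{\phi(e_i\mid0,\Psi_h^*)}\le CL_A-mJ_A+m\sum_ju_j(\Psi_h^*-R_h)_{jj}-u'y-2c_1m|u|^2 .
\]
By the definition of $\Psi_h^*$, the third term sums to zero over the cells under every structure. There are at most $GG_0$ cells, so $\sum_AL_A\le C(n\log2G+Gp)$. Moreover, $|u|\ge c\|\Psi_g-\Psi_h^*\|_F$.

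Put $Q(u)=-u'y-c_1m|u|^2$, and let $Q_A$ be its maximum over $|u|_\infty\le1/\psi_-$. It remains to show that w.h.p.\ $Q_A\le CL_A$ for every subset $A$ of a cluster. The moment generating function of a Gaussian quadratic form gives, for a small fixed $\theta$,
\[
\E e^{\theta Q(u)}\le e^{-\theta c_1m|u|^2/2}\quad\text{whenever }|u|_\infty\le1+1/\psi_- .
\]
The average of $Q$ over the cube of half-side $m^{-1/2}$ centred at the maximizer is $Q_A-c_1p/3$. By Jensen's inequality,
\[
\E e^{\theta(Q_A-c_1p/3)}\le\Big(\frac{\sqrt m}2\Big)^p\int_{|u|_\infty\le1+1/\psi_-}\E e^{\theta Q(u)}\,du\le C^p .
\]
Markov's inequality and the union bound used for $\|E_A\|$ finish the proof.
\end{proof}

Average Lemma~\ref{l:crude} over assignments drawn from $(\tau_{ig})$, and use \eqref{e:em} and \eqref{e:base}. This gives $\ell_G\le\ell_{G_0}+C(n\log2G+Gp)$. Since $G-G_0\ge G/(G_0+1)$ for $G>G_0$, w.h.p.
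\begin{equation}\label{e:over}
\BIC(G)-\BIC(G_0)\le Cn\log2G-cGp\log n\quad\text{for all }G>G_0 .
\end{equation}
For fixed $K$ and $G_0\le G\le Kn/p$, the same argument and $\ell_G\ge\ell_{G_0}$ show that every maximizer satisfies
\begin{equation}\label{e:psi}
\sum_{i,g}\tau_{ig}\|\Psi_g-\Psi_{z_i}^*\|_F^2\le Cn\log n .
\end{equation}

\subsection{Proof of Part a}

By \eqref{e:over}, a maximizer $G>G_0$ satisfies $G\le CN\log2G$. This gives the upper bound.

For the lower bound we may assume $N\ge1$. We claim that there is a fixed integer $M$ such that, w.h.p.,
\begin{equation}\label{e:split}
\ell_{(M+1)G}\ge\ell_G+n\quad\text{for all }G_0\le G\le G_0N .
\end{equation}
Granting this, let $G\le cN$ and $G'=(M+1)G_0G$. For small $c$, we have $G'\le n$ and $\rho_{G'}\log n\le n$. Then $\BIC(G')\ge2\ell_G+n$, so no criterion lying between $\BIC$ and $2\ell$ selects $G$.

To prove \eqref{e:split}, mix the spectral distributions of the matrices $\Psi_h^{*-1/2}R_h\Psi_h^{*-1/2}$ with weights $w_h$. The resulting law has bounded support and mean $1$, and by (ii) its variance is at least $c$. It therefore puts mass at least $c_2$ above $1+c_2$, for some $c_2>0$. So there are a cluster $h$ and an orthogonal projection $P$, of rank $k\ge c_2p$, such that
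\[
R_P:=\tr(PR_h)/k\ \ge\ (1+c_2)\Psi_P,\qquad\Psi_P:=\tr(P\Psi_h^*)/k .
\]

Let $f$ be a fitted $G$-component density. Let $P_g$ project onto the vectors in the range of $P$ that are orthogonal to $\mu_g-m_h$ and to the columns of $\Lambda_g$. Then $P-P_g$ has rank at most $q+1$. Draw independent standard normal vectors $\zeta_1,\ldots,\zeta_M$, and put $v_{gl}=rk^{-1/2}P_g\zeta_l$, with $r$ chosen below. The density
\[
\tilde f=\frac12f+\frac1{2M}\sum_{g,l}\pi_g\,\phi(\cdot\mid\mu_g+\Sigma_gv_{gl},\Sigma_g)
\]
has $(M+1)G$ components and the same structure. Always $\tilde f\ge f/2$. For $z_i=h$, Jensen's inequality gives
\[
\log\frac{\tilde f(x_i)}{f(x_i)}\ge-\log2M+\sum_g\tau_{ig}\Big\{\max_lv_{gl}'e_i-\frac12\max_lv_{gl}'\Psi_gv_{gl}\Big\}.
\]
Let $\chi_M$ be the expected maximum of $M$ independent standard normal variables. The expectation over $\zeta$ of the term in braces is at least
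\[
r\chi_M\frac{|P_ge_i|}{\sqrt k}-\frac{r^2}2\Big\{\frac{\tr(P\Psi_g)}k+\frac{CM}{\sqrt k}\Big\}.
\]

We sum over $i$ in cluster $h$, using $k/\log n\to\infty$. By \eqref{e:soft}, $\sum_{i,g}\tau_{ig}|(P-P_g)e_i|^2\le Cn\log n$. By the Cauchy--Schwarz inequality, replacing $P_g$ by $P$ costs $o(n)$. Next, $|\tr P(\Psi_g-\Psi_h^*)|\le\sqrt k\,\|\Psi_g-\Psi_h^*\|_F$, so by \eqref{e:psi}, replacing $\Psi_g$ by $\Psi_h^*$ also costs $o(n)$. Finally, the average of $|Pe_i|/\sqrt k$ over the cluster is $\sqrt{R_P}+o_P(1)$.

Take $r=\chi_M\sqrt{R_P}/\Psi_P$. Uniformly in $G$, the expected increase in log-likelihood is at least
\[
n\big[w_h\{(1+c_2)\chi_M^2/2-\log2M\}-\log2-o_P(1)\big].
\]
Since $\chi_M^2\sim2\log M$, this exceeds $n$ w.h.p.\ for a large fixed $M$. Some value of $\zeta$ does at least as well as the expectation, which proves \eqref{e:split}.

\subsection{Proof of Part b}

Now $\Sigma_g=\Sigma=\Lambda\Lambda'+\sigma^2I$ and $\Psi_h^*=\sigma_0^2I$. Put $D=\sum_{h\in\HH}w_h(\lambda_h-1)$ and $a_h=w_h(\lambda_h-1)/D$, and define
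\[
\Phi_\beta(G)=\sum_hw_h\log w_h+\sum_{h\in\HH}w_h\{\log b_{\lambda_h}(a_hG)+U_{\lambda_h}(\beta)\}.
\]

\begin{lemma}\label{l:exp}
Assume the conditions of Part b, and fix $\varepsilon,K>0$. Let $\beta=1$ or, if $\HH$ contains every cluster, let $\beta$ be any fixed number sufficiently close to $1$. There is a random variable $B_0$, not depending on $G$ or $\beta$, such that
\begin{align}
\ell_G+(\beta^{-1}-1)\Ent_G&\le B_0+n\Phi_\beta(G)+o_P(Gp\log n),&&\varepsilon N\le G\le Kn/p,\label{e:up}\\
\ell_G&\ge B_0+n\Phi_1(G)-o_P(n),&&\varepsilon N\le G\le KN,\label{e:low}
\end{align}
uniformly over the stated ranges.
\end{lemma}

\begin{proof}
Let $B(\Sigma)=\sum_i\log\phi(e_i\mid0,\Sigma)$. For $z_i=h$, we have $f_g(x_i)=\phi(e_i\mid0,\Sigma)e^{Y_{ig}}$, where
\[
Y_{ig}=(\mu_g-m_h)'\Sigma^{-1}e_i-r_{gh}^2/2,\qquad r_{gh}^2=(\mu_g-m_h)'\Sigma^{-1}(\mu_g-m_h).
\]
For non-random parameters,
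\begin{equation}\label{e:adm}
\E Y_{ig}=-r_{gh}^2/2,\qquad\operatorname{Var}Y_{ig}\le r_{gh}^2\|R_h\|/\sigma^2 .
\end{equation}
Let $T_{i\beta}$ be $T_\beta$ formed from $(Y_{ig})_g$. In the range of \eqref{e:up}, $G\to\infty$ and $Gp\log n\ge\varepsilon n$. By \eqref{e:psi} and $p/\log^3n\to\infty$, every fitted $\sigma$ satisfies
\begin{equation}\label{e:sig}
|\sigma^2-\sigma_0^2|\le C\sqrt{(\log n)/p}=o(1/\log n).
\end{equation}

\emph{Step 1: the common covariance.} Let $S=n^{-1}\sum_ie_ie_i'$ and $\bar s^2=\tr S/p$. Write $\Sigma=\sigma^2\{I+\sum_{j\le q}(l_j-1)v_jv_j'\}$, with orthonormal $v_j$ and $l_j\ge1$. Then
\[
\frac2nB(\Sigma)=-p\Big\{\log2\pi\sigma^2+\frac{\bar s^2}{\sigma^2}\Big\}+\sum_{j\le q}\Big\{(1-l_j^{-1})\frac{v_j'Sv_j}{\sigma^2}-\log l_j\Big\}.
\]
Let $\Sigma_0$ be a non-random matrix of this form, with $\sigma=\sigma_0$, that maximizes the last sum when $S$ is replaced by $\E S$. Put $B_0=B(\Sigma_0)$. Since $p/n\to0$, we have $\|S-\E S\|=o_P(1)$. Also $\bar s^2-\sigma_0^2=O_P((np)^{-1/2})$, so at $\sigma_0$ the first term is within $o_P(1)$ of its maximum. Uniformly under \eqref{e:sig}, therefore,
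\begin{equation}\label{e:B}
B(\Sigma)\le B_0+o_P(n)\quad\text{and, w.h.p.,}\quad B(\Sigma)\le B_0+Cn-\frac n2\log\|\Sigma\| .
\end{equation}

\emph{Step 2: rounding a maximizer.} We need a net with entropy $o(\log n)$ per parameter. Let $\hat\Sigma$ be the fitted covariance and $\hat n_g=\sum_i\tau_{ig}$. A component of weight zero may be placed at $m_1$. For the others, stationarity gives $\mu_g=\sum_i\tau_{ig}x_i/\hat n_g$. This is a convex combination of the $m_h$ plus $\bar e_g=\sum_i\tau_{ig}e_i/\hat n_g$. By \eqref{e:soft},
\[
\hat n_g|\bar e_g|^2\le C_1(p+\hat n_g\log n).
\]
If $|\bar e_g|^2\le2C_1\log n$, round $\bar e_g$ to a fixed $(1/\log n)$-net of that ball. Otherwise $\hat n_g|\bar e_g|^2\le2C_1p$, and we replace $\bar e_g$ by zero. Round the coefficients of the convex combination to precision $n^{-C_2}$, with $C_2$ large. Call the new means $\tilde\mu_g$. Because $\mu_g$ is a weighted mean, the sum $\sum\tau_{ig}\log f_g(x_i)$ falls by exactly
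\[
\frac12\sum_g\hat n_g(\tilde\mu_g-\mu_g)'\hat\Sigma^{-1}(\tilde\mu_g-\mu_g)\le C(Gp+n/\log^2n).
\]

Next, round the weights upward to multiples of $n^{-2}$; their sum is then at most $1+1/n$. Finally, $\hat\Sigma^{-1}=\sigma^{-2}(I-VV')$ with $V$ of size $p\times q$ and $\|V\|<1$. Round it to an $n^{-C_2}$-net of the matrices of this form that satisfy \eqref{e:sig}. By (iv) and \eqref{e:soft}, this changes each $Y_{ig}$ by at most $1/n$.

The rounded parameter $\tilde\vartheta$ lies in a non-random set $\Theta_G$ with
\[
\log|\Theta_G|\le C(Gp\log\log n+G\log n+p\log n)=o(Gp\log n).
\]
Jensen's inequality gives $\log T_{i\beta}\ge\sum_g\tau_{ig}(\log\pi_g+Y_{ig}-\beta^{-1}\log\tau_{ig})$ at any parameter value. With the equality in \eqref{e:em}, this yields
\begin{equation}\label{e:round}
\ell_G+(\beta^{-1}-1)\Ent_G\le B(\hat\Sigma)+\sum_i\log T_{i\beta}(\tilde\vartheta)+o(Gp\log n).
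\end{equation}

\emph{Step 3: a uniform bound on the net.} Fix a small $\eta>0$ and a point of $\Theta_G$. Put
\[
I_h=\{g:r_{gh}\le\log n\},\qquad k_h=|I_h|+\lceil\eta G\rceil,\qquad W_h=\eta+\sum_{g\in I_h}\pi_g .
\]
Let $z_i=h$. By \eqref{e:adm} and \eqref{e:sig}, the family $(Y_{ig})_g$ is $\alpha$-admissible for some $\alpha<1$ with $1/\alpha=\max(\lambda_h,1)+o(1/\log n)$. For small fixed $\theta$, subadditivity of $x^{\theta/\beta}$ shows that the indices outside $I_h$ add at most
\[
\sum_{g\notin I_h}\E e^{\theta Y_{ig}}\le Ge^{-c\log^2n}=o(1)
\]
to $\E T_{i\beta}^\theta$.

For $h\in\HH$, apply Lemma~\ref{l:rem}(a) to the indices in $I_h$, with weights $\pi_g/W_h$. A change of $o(1/\log n)$ in $\lambda$ changes $\log b_\lambda(k_h)+U_\lambda(\beta)$ by $o(1)$. For $h\notin\HH$ we have $\beta=1$, and we use instead
\[
\E\Big(\sum_{g\in I_h}\frac{\pi_g}{W_h}e^{Y_{ig}}\Big)^\alpha\le\sum_{g\in I_h}\Big(\frac{\pi_g}{W_h}\Big)^\alpha\le G^{1-\alpha}=1+o(1).
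\]
In both cases, for a small fixed $\theta$ and large $n$,
\[
\theta^{-1}\log\E T_{i\beta}^\theta\le Z_h:=\log W_h+\mathbf 1_{h\in\HH}\{\log b_{\lambda_h}(k_h)+U_{\lambda_h}(\beta)\}+\eta .
\]
The $T_{i\beta}$ are independent. By Markov's inequality and a union bound, w.h.p., for all $G$ in the range and all points of $\Theta_G$,
\begin{equation}\label{e:cher}
\sum_i\log T_{i\beta}\le n\sum_hw_hZ_h+\theta^{-1}(\log|\Theta_G|+2\log n).
\end{equation}

Note that $\log\log k_h=\log\log G+o(1)$. Suppose first that the sets $I_h$ at $\tilde\vartheta$ are disjoint. Then $\sum_hk_h\le(1+C\eta)G$ and $\sum_hW_h\le1+C\eta$. For given totals, $\sum w_h\log W_h$ is largest when $W_h\propto w_h$, and $\sum_{\HH}a_h\log k_h$ is largest when $k_h\propto a_h$. Hence $\sum w_hZ_h\le\Phi_\beta(G)+C\eta+o(1)$. Combine this with \eqref{e:round}, \eqref{e:cher}, and the first bound in \eqref{e:B}.

Suppose instead that two of the sets meet. Since $k_h\le2G$ and $W_h\le2$, we still have $\sum w_hZ_h\le\Phi_\beta(G)+C$. The triangle inequality gives $(m_h-m_k)'\hat\Sigma^{-1}(m_h-m_k)\le5\log^2n$ for some $h\ne k$. Thus $\|\hat\Sigma\|\ge\Delta^2/(5\log^2n)\to\infty$, and the second bound in \eqref{e:B} absorbs the constant. As $\eta$ is arbitrary, \eqref{e:up} follows.

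\emph{Step 4: the lower bound.} We know that $\ell_G$ is monotone and that $\Phi_1(tG)-\Phi_1(G)=D\log t+o(1)$. By a finite grid argument, it suffices to treat one non-random sequence $G\asymp N$.

Take $\Sigma=\Sigma_0$. Give each $h\notin\HH$ one component, with mean $m_h$ and weight $w_h$. Give each $h\in\HH$ a total of $k_h=\lfloor a_h(G-G_0)\rfloor$ components of weight $w_h/k_h$, placed as follows. Let $P$ project onto the vectors in the span of the top $d$ eigenvectors of $R_h$ that are orthogonal to the $v_j$ of $\Sigma_0$. Its rank $d'$ is at least $d-q$. With $s^2=2\lambda_h^2\log k_h$ and independent standard normal vectors $\zeta_g$, put $\mu_g=m_h+\sigma_0s(\lambda_hd')^{-1/2}P\zeta_g$. For $z_i=h$,
\[
Y_{ig}=s\,\xi_{ig}\,\frac{|Pe_i|}{\sigma_0\sqrt{\lambda_hd'}}-\frac{s^2}{2\lambda_h}\,\frac{|P\zeta_g|^2}{d'},\qquad\xi_{ig}=\frac{\zeta_g'Pe_i}{|Pe_i|}.
\]
Given the data, for each $i$ the $\xi_{ig}$ are independent standard normal variables.

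By (iii) and Bernstein's inequality, w.h.p.\ $|Pe_i|^2/(\sigma_0^2\lambda_hd')=1+o(1/\log n)$ for all $i$ in the cluster. Given such data, with probability at least $1-1/n$ we have $|P\zeta_g|^2/d'=1+o(1/\log n)$ and $|\xi_{ig}|\le C\sqrt{\log n}$ for all $i$ and $g$. On that event, $Y_{ig}=s\xi_{ig}-s^2/(2\lambda_h)+o(1)$ uniformly. Now consider
\[
\frac1{n_h}\sum_{i:z_i=h}\log\Big\{\frac1{k_h}\sum_ge^{s\xi_{ig}-s^2/(2\lambda_h)}\Big\}.
\]
By Lemma~\ref{l:rem}(b), its conditional mean is at least $\log b_{\lambda_h}(k_h)+U_{\lambda_h}(1)-o(1)$. Its conditional second moment is $O(\log^2n)$. So some choice of the $\zeta_g$ within that event attains this bound up to $o(1)$. Bound the mixture density at each $x_i$ below by the components of its own cluster, and sum over $i$. This gives \eqref{e:low}.
\end{proof}

To finish Part b, let $G^\circ=\lceil G^*\rceil$ and $t=G/G^*$, and recall that $G^*p\log n=2Dn$. For $t\ge\varepsilon$, we have $\Phi_1(G)-\Phi_1(G^\circ)\le D\log t+o(1)$. Lemma~\ref{l:exp} gives
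\begin{equation}\label{e:mid}
\BIC(G)-\BIC(G^\circ)\le2Dn\{\log t-t+1+o_P(t)\},\qquad\varepsilon G^*\le G\le Kn/p .
\end{equation}
For $G<\varepsilon G^*$, monotonicity of $\ell_G$ gives
\begin{equation}\label{e:out}
\BIC(G)-\BIC(G^\circ)\le2Dn\{\log\varepsilon+1+o_P(1)\}.
\end{equation}
If $K$ is large, \eqref{e:over} shows that $\BIC(G)\le\BIC(G_0)$ for $Kn/p<G\le n$. So \eqref{e:out} holds in that range too. Take $\varepsilon<1/e$. Outside any neighbourhood of $t=1$, we have $\log t-t+1\le-ct$. Hence $\hat G_{\BIC}/G^*\to1$ in probability.

\subsection{Proof of Part c}

Subtract \eqref{e:low} from \eqref{e:up}. Uniformly for $\varepsilon G^*\le G\le G^*/\varepsilon$,
\[
(\beta^{-1}-1)\,\Ent_G/n\le\sum_hw_h\{U_{\lambda_h}(\beta)-U_{\lambda_h}(1)\}+o_P(1).
\]
This holds for $\beta$ on both sides of $1$. The derivative of $U_\lambda$ with respect to $1/\beta$ at $\beta=1$ is
\[
-\frac{\Gamma'(1-1/\lambda)}{\Gamma(1-1/\lambda)}-\gamma=\sum_{k\ge1}\frac1{k(k\lambda-1)} .
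\]
Letting $\beta\to1$ from each side proves the entropy formula, uniformly over this range of $G$.

Within the range, therefore, $\ICL(G)-\ICL(G^\circ)=\BIC(G)-\BIC(G^\circ)+o_P(n)$, and \eqref{e:mid} applies. Outside it, $\Ent_G\ge0$ gives, w.h.p.,
\[
\ICL(G)-\ICL(G^\circ)\le\BIC(G)-\BIC(G^\circ)+Cn,
\]
with $C$ independent of $\varepsilon$. By \eqref{e:mid} and \eqref{e:out}, this is negative when $\varepsilon$ is small. Thus $\hat G_{\ICL}/G^*\to1$ in probability, and the entropy formula applies at both selected orders.

\subsection{Proof of Part d}

For $G>G_0$ and large $n$, \eqref{e:over} gives $\BIC(G)-\BIC(G_0)\le Cn\log2G<n\omega_n(G-G_0)$.

For $G<G_0$, assign each observation to the fitted component of largest density, so that $\ell_G\le\sum_i\log f_{g(i)}(x_i)$. Each cluster has a cell of size at least $cn$, and two of these cells share a component $g$. For such a cell in cluster $h$, $|\bar x_A-m_h|^2\le\|E_A\|^2/|A|\le C$. So one of the two has $|\bar x_A-\mu_g|\ge\Delta/3$. Considering the cases $\|\Sigma_g\|\ge\Delta$ and $\|\Sigma_g\|<\Delta$ gives $J_A\ge c\log\Delta$. By Lemma~\ref{l:crude}, \eqref{e:base}, and $p\log n=O(n)$,
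\[
\{\BIC(G)-n\omega_nG\}-\{\BIC(G_0)-n\omega_nG_0\}\le n(C+G_0\omega_n-c\log\Delta),
\]
which is negative for large $n$. This completes the proof of the theorem. \qed

\end{document}
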